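# On Representation Complexity of Sampling Markov Chains: Small Space Implies Constant Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the circuit complexity of generating a trajectory of a Markov chain. We prove that every chain with $w$ states and horizon $n$, with arbitrary time-dependent transitions, can be sampled to total variation error $\varepsilon$ by a Boolean circuit of size $\mathrm{poly}(nw/\varepsilon)$ whose depth is an absolute constant. Hence every distribution generated by a polynomial-width read-once branching program can be generated in $\mathbf{AC}^0$ with any inverse-polynomial error. For approximate sampling, this answers negatively the question of whether small-space samplers can produce a distribution that is hard for $\mathbf{AC}^0$. It also gives polynomial-size constant-depth samplers for prefix sums and for random walks on arbitrary graphs. The construction parallels a separation from reinforcement learning: constant-depth circuits can check a local rule even when they cannot compute the value function that it induces.

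## 1 Introduction

The complexity of generating distributions has been studied intensively since the work of Viola (2012). Two basic types of samplers are constant-depth circuits, which produce all output bits in parallel, and read-once branching programs (ROBPs), which produce them in order using little memory. For computing functions, ROBPs can do things that $\mathbf{AC}^0$ cannot: parity needs only width two, and majority only linear width.

For sampling, these examples fail, since $\mathbf{AC}^0$ can generate a uniform string together with its parity (Babai, 1987; Boppana and Lagarias, 1987) or its majority (Viola, 2012). Chattopadhyay, Goodman and Zuckerman (2022), who began the systematic study of ROBP samplers, raised the problem of separating the two models:

> *Is there a distribution that a small-width ROBP can sample but $\mathbf{AC}^0$ cannot?*

An ROBP sampler is a Markov chain with polynomially many states, so the question asks whether some such chain is hard to roll out in constant depth. Recursive bisection gives constant depth at quasi-polynomial size, or polynomial size at depth $O(\log\log n)$. Constant depth and polynomial size are known for a fixed finite chain. We know of no such result even for the prefix sums of $n$ random bits.

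One motivation is the work of Zhu, Huang and Russell (2023). They construct Markov decision processes (MDPs) whose transitions and rewards lie in $\mathbf{AC}^0$ but whose value functions do not. Their hard value function is a count accumulated along a trajectory, which makes running counts a natural candidate for a separation. A contrast similar to theirs appears in constant-depth sampling. The probability that a trajectory satisfies a list of conditions is a value function, and may be hard to compute. Checking the conditions on one given trajectory is easy. We design a sampler in which every such probability is replaced by checks on a fixed library of stored trajectories.

Our contributions are the following.

- We sample every Markov chain in absolute constant depth and polynomial size (Theorem 3.1). No mixing, reversibility or time-homogeneity is assumed.
- We deduce that no polynomial-width ROBP source is hard for $\mathbf{AC}^0$ to approximate (Corollary 3.2).
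- We obtain $\mathbf{AC}^0$ samplers for prefix sums, random walks and hidden Markov posteriors, and for optimal episodes of an MDP whose value function is outside $\mathbf{AC}^0$ (Corollaries 3.3 and 3.4).

### 1.1 Related work

**Constant-depth samplers.** Viola (2012) samples input-output pairs of all symmetric functions. Moitra, Mossel and Sandon (2020) sample binary broadcast processes on trees, and Koenig and Tomamichel (2026) simulate noisy shallow one-dimensional quantum circuits. The closest result is Appendix E of arXiv:2612.19053, which treats regular languages and a fixed finite Markov chain, in response to an earlier question about random walks on graphs. It characterizes exact samplability and uses a linear number of random bits. We obtain neither guarantee, but allow polynomially many states and transitions that vary with time.

**Sampling lower bounds.** Good codes are hard to sample both for $\mathbf{AC}^0$ (Lovett and Viola, 2012) and for ROBPs (Chattopadhyay et al., 2022). Byramji et al. (2026) give a common framework for such bounds. Viola (2023) shows that prefix sums are hard for shallow decision forests. Our theorem shows that this hardness does not extend to $\mathbf{AC}^0$.

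**Techniques.** Our stopping rules adapt the filling scheme (Rost, 1971), also known as the divisible sandpile (Levine and Peres, 2009). Rejection sampling from shared proposals, with a short name for the accepted one, comes from correlated sampling and protocol compression (Holenstein, 2009; Braverman and Rao, 2011). Anari, Gao and Rubinstein (2024) use such couplings for parallel sampling. We also use the estimator of Haldane (1945) and the guess-and-check recursion of Nepomnjaščiĭ (1970).

### 1.2 Notations

We write $[m]=\{1,\dots,m\}$ and $x^+=\max\{x,0\}$, and $\log$ has base two. Errors are measured in total variation distance. The constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

## 2 Preliminaries

### 2.1 Markov chains

**Definition 2.1 (Layered chain).** A *layered chain* has a node set $V=V_0\sqcup\dots\sqcup V_n$ with $V_0=\{\mathrm{src}\}$ and $V_n=\{\mathrm{snk}\}$. Each $x\in V_t$ with $t<n$ has a distribution $P(x,\cdot)$ on $V_{t+1}$. The *trajectory* is the random path $X_0=\mathrm{src}$, $X_{t+1}\sim P(X_t,\cdot)$. We write $t(x)$ for the layer of $x$.

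A chain with $w$ states and horizon $n$ gives a layered chain with $O(nw)$ nodes.

### 2.2 Small-space samplers

**Definition 2.2 (ROBP source).** An *oblivious ROBP of width $w$* is a layered graph with a start vertex and at most $w$ vertices per layer. Each non-final vertex has two outgoing edges, which are labelled with strings. All labels in a layer have the same length, possibly zero. The *source* of the program is the concatenation of the labels along a uniformly random walk.

### 2.3 Circuit complexity

Circuits are non-uniform and use AND, OR and NOT gates with unbounded fan-in. Size is the number of wires. A circuit *samples* a distribution with error $\varepsilon$ if its output on uniform input bits is within $\varepsilon$ of that distribution. The class $\mathbf{AC}^0$ allows constant depth and polynomial size.

## 3 Theoretical Results

Section 3.1 explains the mechanism informally on one example. Section 3.2 states the general results.

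### 3.1 Warm up example

Let $S_t$ be the sum of the first $t$ of $n$ random bits. Draw $S_n$, then $S_{n/2}$ given $S_n$, and continue by bisection. Each $S_t$ is then the last of about $\log n$ dependent draws. Each draw has up to $\log n$ bits, so a polynomial-size circuit cannot enumerate all possible sequences of draws.

Suppose instead that each midpoint is chosen by rejection from a list of proposals drawn in advance. On a typical interval of length $s$, the midpoint takes each value with probability $O(1/\sqrt s)$. It also lies within $O(\sqrt{s\log n})$ of the value predicted from $S_t$. Only polylogarithmically many proposals are both acceptable and this close. So once $S_t$ is guessed, each draw has a name of $O(\log\log n)$ bits, and many draws can be guessed and checked in parallel.

A general chain has no given notion of closeness, and the right place to cut an interval depends on the trajectory. We construct a notion of closeness by a fixed-point argument. Cutting at trajectory-dependent places conditions the pieces on many events, and the library of stored trajectories handles this conditioning.

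### 3.2 General Markov chains

**Theorem 3.1 (Constant-depth sampling of Markov chains).** *There is an absolute constant $d$ with the following property. For every layered chain with node set $V$ and every $\varepsilon\in(0,1)$, some circuit of depth $d$ and size $\mathrm{poly}(|V|/\varepsilon)$ samples the trajectory with error $\varepsilon$. Every output of the circuit is a trajectory of positive probability.*

**Corollary 3.2 (Small space implies constant depth).** *Every width-$w$ ROBP source on $\{0,1\}^n$ can be sampled with error $\varepsilon$ in absolute constant depth and size $\mathrm{poly}(nw/\varepsilon)$.*

**Corollary 3.3 (Examples).** *Each of the following can be sampled in $\mathbf{AC}^0$ with any inverse-polynomial error:*

- *the prefix sums of $n$ uniform bits;*
- *a polynomial-length random walk on any weighted directed graph with $n$ vertices;*
- *a uniformly random accepted input of any satisfiable polynomial-width ROBP, such as a balanced string of $2n$ brackets;*
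- *the hidden path of a hidden Markov model with polynomially many states, conditioned on any fixed sequence of $n$ observations of positive probability.*

**Corollary 3.4 (Rollouts versus values).** *Start the unconditioned majority MDP of Zhu et al. (2023) with zero control bits and uniform representation bits. The whole episode of an optimal policy, together with its return, can be sampled in $\mathbf{AC}^0$ with any inverse-polynomial error.*

By their theorem, this return is not an $\mathbf{AC}^0$ function of the initial state.

**Remark 3.5 (Size).** Polynomial dependence on $|V|$ is necessary. A single layer supports $2^{\Omega(|V|)}$ distributions at pairwise distance at least $1/4$. Counting circuits gives the lower bound $\Omega(|V|/\log|V|)$ at error $1/10$.

The proofs are in Appendix B.

## 4 Conclusions

We have shown that constant-depth circuits can roll out any Markov chain with polynomial overhead. The familiar advantage of small space over $\mathbf{AC}^0$ therefore disappears for approximate sampling. Our construction is non-uniform and has inverse-polynomial error, which leaves three questions.

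1. Can the error be made exponentially small at polynomial size?
2. Can the circuit be built from the transition tables in polynomial time?
3. Does the theorem extend to Markov random fields on trees with polynomially many states per vertex?

## A Supplementary Background on Circuit Complexity

Given a size parameter $N$, call a circuit *small* if it has size $\mathrm{poly}(N)$ and absolute constant depth.

**Claim A.1.** Any function of $O(\log N)$ bits with $\mathrm{poly}(N)$ output bits has a small circuit, which we call a *table lookup*. Selecting the first flagged item among $\mathrm{poly}(N)$ items also has a small circuit.

**Proposition A.2** (Ajtai and Ben-Or, 1984; Fagin et al., 1985). *For $k=O(\log^2N)$, a small circuit decides whether at least $k$ of $\mathrm{poly}(N)$ given bits equal one.*

Applying this to all prefixes of a list, a small circuit can select its $k$-th flagged item.

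## B Proofs of Main Results

### B.1 Useful results

We may assume $n\ge2$. By adding unreachable nodes, we may also assume that $N=|V|$ exceeds both $1/\varepsilon$ and a large absolute constant. Put
$$D=\lceil\log N\rceil,\qquad L=\min\{\ell:D^\ell\ge2N\},\qquad \rho_j=D^{-j}.$$
Then $L=\Theta(D/\log D)$ and $D^{O(L)}=\mathrm{poly}(N)$. A probability is *negligible* if it is $N^{-\omega(1)}$.

Attach to each time $t$ an independent *mark* $\xi_t$, uniform on $(0,1]$. An *$(a,b)$-segment* is a sequence $(X_t,\xi_t)_{t(a)<t\le t(b)}$ with $X_{t(b)}=b$. Its *interior* consists of the times $t(a)<t<t(b)$. The *weight* of a set of $(a,b)$-segments is the probability that the marked chain started at $a$ produces one of them.

For every node $a$ and every $j\in[L]$ we will choose a function $\kappa_{a,j}$ from the nodes later than $a$ to $(0,1]$. We say that *rule $(a,j)$ fires* at a time $t>t(a)$ if $\xi_t\le\kappa_{a,j}(X_t)$. These functions determine the following objects.

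- $K_j(a,y)$ is the weight of the $(a,y)$-segments on which rule $(a,j)$ fires at $t(y)$ and at no interior time.
- $B_j(a)=\{y:\kappa_{a,j}(y)<1\}$ and $B_j^{-1}(y)=\{a:y\in B_j(a)\}$. If the rule does not fire at $t$, then $X_t\in B_j(a)$.
- For $t(a)<t(y)<t(b)$, let $h_{a,i,b}(y)$ be the weight of the $(y,b)$-segments on which rule $(a,i)$ fires at $t(b)$ and at no interior time. Set
$$A(a,i,b,j)=\{y\in B_i(a):\ t(y)<t(b),\ h_{a,i,b}(y)>\mu(b)/\rho_j\},$$
where $\mu$ is the measure in the next lemma.

**Lemma B.1 (Stopping rules).** *There are functions $\kappa_{a,j}$ and a probability measure $\mu$ on $V$, with $\mu(y)\ge1/(2N)$ for all $y$, such that:*

1. $K_j(a,y)\le2\mu(y)/\rho_j$;
2. $\mu(B_j(a))\le\rho_j$ *and* $\mu(B_j^{-1}(y))\le2L\rho_j$;
3. $\mu(A(a,i,b,j))\le4D\rho_j$;
4. $B_L(a)$ *and* $A(a,i,b,L)$ *are empty.*

*Proof.* We first choose $\mu$. Let $\nu$ range over the compact convex set of probability measures with $\nu\ge1/(2N)$. Fix $a$ and $j$. Let $\tilde f$ be the indicator of $a$ on layer $t(a)$, and on later layers define
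$$\tilde g(y)=\sum_x\tilde f(x)P(x,y),\qquad \tilde f(y)=\big(\tilde g(y)-\nu(y)/\rho_j\big)^+,\qquad \tilde K_j(a,y)=\tilde g(y)-\tilde f(y).$$
Put $\tilde K_j(a,y)=0$ when $t(y)\le t(a)$. Telescoping over the layers gives $\sum_y\tilde K_j(a,y)\le1$. Let $\tilde B_j(a)$ be the set of later nodes with $\tilde f>0$. On this set $\tilde K_j(a,y)=\nu(y)/\rho_j$, so $\nu(\tilde B_j(a))\le\rho_j$.

The measure $\frac1{2L}\sum_{j,a}\nu(a)\tilde K_j(a,\cdot)$ has mass at most $1/2$. Add a multiple of the uniform measure to obtain a probability measure $\Phi(\nu)\ge1/(2N)$. The map $\Phi$ is continuous, so Brouwer's theorem gives a fixed point $\mu$. Take $\nu=\mu$ from now on. For all $y$ and $j$,
$$\mu(y)\ge\frac1{2L}\,\mu\{a:y\in\tilde B_j(a)\}\cdot\frac{\mu(y)}{\rho_j}.$$
Hence $\mu\{a:y\in\tilde B_j(a)\}\le2L\rho_j$.

Next we define $\kappa=\kappa_{a,j}$. Let $f$ be the indicator of $a$ on layer $t(a)$, and on later layers put
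$$g(y)=\sum_xf(x)P(x,y),\qquad \kappa(y)=\begin{cases}1,&g(y)\le2\mu(y)/\rho_j,\\ \mu(y)/(\rho_jg(y)),&\text{otherwise,}\end{cases}\qquad f(y)=(1-\kappa(y))g(y).$$
Then $K_j(a,y)=\kappa(y)g(y)$, which gives part 1. Since $f\le(g-\mu/\rho_j)^+$, induction on the layers gives $f\le\tilde f$. So $B_j(a)\subseteq\tilde B_j(a)$, which gives part 2. Part 4 holds because $\mu\ge\rho_L$.

For part 3, let $f,g,\kappa$ belong to rule $(a,i)$, and write $h=h_{a,i,b}$. On $B_i(a)$ we have $\kappa<1/2$, so $\mu(y)=\rho_i\kappa(y)g(y)\le2\rho_i\kappa(y)f(y)$. For a path $\sigma$ from $a$ to $b$, let $P(\sigma)$ be its probability, and let $s(\sigma)$ be the product of $1-\kappa$ over its interior nodes. Then
$$f(y)h(y)=\kappa(b)\sum_{\sigma\ni y}P(\sigma)s(\sigma).$$
The sum of $\kappa$ over the interior of $\sigma$ is at most $\ln(1/s(\sigma))$. Also $s\ln(1/s)\le s\ln N+1/N$ on $[0,1]$. Summing over $y\in B_i(a)$ with $t(y)<t(b)$, we get
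$$\sum_y\mu(y)h(y)\le2\rho_i\kappa(b)\sum_\sigma P(\sigma)s(\sigma)\ln\frac1{s(\sigma)}\le2\rho_i\Big(K_i(a,b)\ln N+\frac1N\Big)\le4D\mu(b).$$
Markov's inequality gives part 3. ∎

### B.2 Splitting a trajectory

**Definition B.2 (Splitting tree).** Fix a marked trajectory. A *task* is a pair $(a,b)$ of its nodes, with $t(a)<t(b)$, together with a *level* $j\in[L+1]$. The root is $(\mathrm{src},\mathrm{snk})$ at level 1. Tasks at level $L+1$ are leaves.

A task at level $j\le L$ has a set $A_j$, specified below. Let $v$ be the first time at which rule $(a,j)$ fires, or $\infty$ if it never fires.

- If some time $u$ with $v\le u<t(b)$ has $X_u\notin A_j$, the task *splits* at the *pivot* $y=X_v$, which is said to have level $j$. The *left* child is $(a,y)$ at level $j+1$. The *right* child is $(y,b)$ at level $j$.
- Otherwise the task *passes*. Its only child is $(a,b)$ at level $j+1$.

Along a branch, each level $i$ consists of some right moves followed by one left move or pass. We call $i$ a *left level* or a *pass level* accordingly, and write $(a_i,b_i)$ for the task that this last move produces. We set $A_j=A(a_i,i,b_i,j)$, where $i$ is the last left level before $j$. If there is none, $A_j=\emptyset$.

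The right endpoint changes only at left moves. By Lemma B.1(4), a task at level $L$ splits off its first edge unless it is a single edge. So the leaves are exactly the $n$ edges of the trajectory.

For a finished level $i$, put $A_i^*=A_i$ if it is a pass level and $A_i^*=\emptyset$ if it is a left level. A time is *$i$-firing* if rule $(a_i,i)$ fires at it. A time $t$ is *$i$-far* if $t<t(b_i)$ and $X_t\notin A_i^*$. For both kinds of level,
$$\text{the }(a_i,b_i)\text{-segment has no $i$-firing time $v$ and $i$-far time $u$ with }v\le u.\tag{1}$$
Let $u_i$ be the last $i$-far time of this segment, or $t(a_i)$ if there is none. By (1), its interior times satisfy
$$X_t\in B_i(a_i)\ \text{ for }t\le u_i,\qquad X_t\in A_i^*\ \text{ for }t>u_i.\tag{2}$$
We also put $(a_0,b_0)=(\mathrm{src},\mathrm{snk})$, $B_0(a_0)=V$ and $A_0^*=\emptyset$.

**Definition B.3 (Records).** The *address* of a task is the sequence of moves that leads to it. The *record* $c$ of a task $(a,b)$ at level $j$ consists of its address, the nodes $a$, $b$ and $(a_i,b_i)_{i<j}$, and the following *flags*:

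- for each $1\le i<j$, whether the $(a,b)$-segment has an $i$-firing time, and whether it has an $i$-far time;
- if $j\le L$, whether it has an interior node outside $A_j$.

Let $\Omega(c)$ be the set of $(a,b)$-segments that have these flags and contain no pair of times forbidden by (1) for any $1\le i<j$. Let $m(c)$ be the probability that the trajectory visits $a$ and $b$ and that its segment lies in $\Omega(c)$.

The record and the segment determine the records of the children, which we call the *outcome*. Let $\Pi(c,\cdot)$ be the law of the outcome for a segment conditioned to lie in $\Omega(c)$. Let $p_c(y)$ be the probability under this law of a split at $y$.

**Lemma B.4 (Branching property).** *Reveal the outcomes of the tasks in breadth-first order. Given all earlier outcomes, the outcome of a task with record $c$ has law $\Pi(c,\cdot)$.*

*Proof.* Suppose that some $\sigma\in\Omega(c)$ splits at $y$ with outcome $(c',c'')$. We claim that the segments of $\Omega(c)$ with this outcome are exactly the concatenations of a segment of $\Omega(c')$ with a segment of $\Omega(c'')$.

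One inclusion is immediate. For the other, take such a concatenation. For $i<j$, each of its flags is the OR of the flags of the two pieces, so it agrees with that of $\sigma$. Neither piece contains a forbidden pair. A forbidden pair across the pieces would need the $i$-firing flag of $c'$ and the $i$-far flag of $c''$ both to be set, and $\sigma$ excludes this. The level-$j$ conditions of $c'$ say that rule $(a,j)$ first fires at $t(y)$. Finally, since $\sigma$ splits, either $y\notin A_j$ or the last flag of $c''$ is set. So the concatenation has the last flag of $c$, and it splits at $y$ with outcome $(c',c'')$.

Similarly, if some segment of $\Omega(c)$ passes with outcome $c'$, then the segments with this outcome are exactly $\Omega(c')$. Indeed, condition (1) for level $j$ says precisely that the task passes.

By induction, the event that a given partial tree has been revealed says that the trajectory visits all its endpoints and that each unprocessed segment lies in its set $\Omega$. By the Markov property these segments are conditionally independent, with the stated laws. ∎

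An address is *admissible* if it has fewer than $D^3$ right moves at each level. It then has length at most $D^4$. The *shape* of a path from the root consists of its address and all flags along it. There are at most $3L$ distinct flags. Each can only change from true to false along the path, because the segments are nested. So the number of admissible shapes is $D^{O(L)}=\mathrm{poly}(N)$.

For a split at level $j$ with record $c$ and pivot $y$, define the *excess*
$$e(y)=\max\{1,\ \rho_j\,p_c(y)/\mu(y)\}.$$

**Lemma B.5 (Typical trees).** *For an absolute constant $C$, the following hold with probability $1-O(N^{-2})$.*

1. *Every address in the tree is admissible.*
2. *Every record $c$ in the tree has $m(c)\ge N^{-C}$.*
3. *For every branch and every set $J$ of at most $4L$ pivots created on it, $\prod_{y\in J}e(y)\le N^C$.*

*Proof.* **Part 1.** Suppose that a branch has $k=D^3$ right moves at level $j$. Their pivots are successive first firings of level-$j$ rules, starting from $a_{j-1}$. By (2) they lie in $F=B_{j-1}(a_{j-1})\cup A_{j-1}^*$, and $\mu(F)\le5D^2\rho_j$. For a fixed starting node and a fixed $F$, Lemma B.1(1) bounds the probability of such a sequence by
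$$\frac{(2\mu(F)/\rho_j)^k}{k!}\le(30/D)^k.$$
This is negligible, and there are polynomially many choices of $j$, the starting node and $F$.

**Part 2.** Fix an admissible shape and endpoints $a,b$. Condition on visiting $a$ and $b$, and on the marked trajectory outside the $(a,b)$-segment. Then at most one record $c$ with this shape and these endpoints can occur, since its pivots can be recovered in order. The pivot of a right move is a first firing at a time at most $t(a)$. The pivot of the last left move is $b$. The pivot of any earlier left move is the first firing of its rule after time $t(b)$.

This record occurs with conditional probability at most $m(c)/\Pr[a\text{ and }b\text{ are visited}]$. Hence, with probability at most $N^{-C}$, a record with this shape and these endpoints occurs and has $m(c)<N^{-C}$. A union bound completes this part.

**Part 3.** Fix an admissible shape of a full branch, and a set $J$ of at most $4L$ of its splitting steps. There are $\mathrm{poly}(N)$ choices. A branch $\beta$ of this shape is determined by its pivots $y_s$. Let $c_s$ and $j_s$ be the record and level at step $s$. Let $i_1<\dots<i_k$ be the left levels, and put $i_0=0$.

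If $\beta$ occurs, the children that it does not enter occupy disjoint time intervals. We bound the weight of each.

At a right move from $(a,b)$, the other child has weight at most $K_s:=K_{j_s}(a,y_s)$.

At the left move of level $i_r$ with $r\ge2$, the other child is $(y_s,b_i)$, where $i=i_{r-1}$. On this segment, rule $(a_i,i)$ first fires at $t(b_i)$. Since the task split, some time $u\in[t(y_s),t(b_i))$ has $X_u\in B_i(a_i)\setminus A_{i_r}$, and therefore $h_{a_i,i,b_i}(X_u)\le\mu(b_i)/\rho_{i_r}$. Apply the Markov property at the first $u\ge t(y_s)$ satisfying this inequality. It bounds the weight by $\mu(b_i)/\rho_{i_r}$. For $r=1$ we use the bound 1.

Multiplying these bounds and using $\mu\ge1/(2N)$ gives
$$\Pr[\beta]\le\prod_{s\text{ right}}K_s\prod_{r=2}^k\frac{\mu(b_{i_{r-1}})}{\rho_{i_r}}\le2N\prod_{s\text{ right}}K_s\prod_{r=1}^k\frac{\mu(b_{i_r})}{\rho_{i_r}}.\tag{3}$$

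Define $\Lambda(\beta)$ as a product with one factor for each splitting step:

- $p_{c_s}(y_s)$ for a step in $J$;
- $K_s$ for a right move outside $J$;
- $\mu(b_{i_r})/\rho_{i_{r-1}}$ for the left move of level $i_r$, if it is outside $J$.

Given the earlier pivots, each factor sums to at most 1 over the possible values of its pivot. For the third kind this holds because $b_{i_r}\in B_{i_{r-1}}(a_{i_{r-1}})$. Thus $\sum_\beta\Lambda(\beta)\le1$. Since $\prod_r\rho_{i_{r-1}}/\rho_{i_r}\le D^L$, inequality (3) and Lemma B.1(1) give
$$\Pr[\beta]\cdot\prod_{s\in J}\frac{\rho_{j_s}p_{c_s}(y_s)}{\mu(y_s)}\le2N\cdot2^{4L}D^L\,\Lambda(\beta).$$
So the branches on which the product over $J$ exceeds $N^C$ have total probability at most $\mathrm{poly}(N)\,N^{-C}$. Take a union bound over the shapes and the sets $J$, with $C$ large. Applying the result to those steps of $J$ whose factor exceeds 1 proves part 3. ∎

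### B.3 One step in constant depth

Each admissible address $\alpha$ receives its own independent random input $R_\alpha$. This input contains uniform bits and $I=2ND^2$ independent *proposals* $(Y_k,U_k)$. In each proposal, $Y_k\sim\mu$ and $U_k$ is independently uniform on $(0,1]$.

Our circuits compare $U_k$ only with thresholds from a fixed set of polynomial size. A proposal therefore has polynomially many relevant values, and a table lookup generates it with any inverse-polynomial error. We treat the proposals as exact, at a total cost of $N^{-2}$.

**Lemma B.6 (Step circuit).** *Fix a constant $C'$. For each admissible non-leaf address $\alpha$ there is a small circuit $\mathrm{Step}_\alpha(c,R_\alpha)$ with the following properties, for every record $c$ with address $\alpha$ and $m(c)\ge N^{-C}$. Its output is within $N^{-C'}$ of $\Pi(c,\cdot)$. Except with negligible probability, if it splits at $y$, then some proposal satisfies*
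$$Y_k=y,\qquad U_k\le\frac4N\Big(\frac{p_c(y)}{\mu(y)}+1\Big).\tag{4}$$

*Proof.* **The library.** There are $2^{O(D^2)}$ records with admissible addresses, and each has $\mathrm{poly}(N)$ possible outcomes. For each record and outcome, consider the event that the trajectory visits $a$ and $b$, has its segment in $\Omega(c)$, and produces that outcome. By Hoeffding's inequality, some list of $M=\mathrm{poly}(N)$ marked trajectories matches the probabilities of all these events to any prescribed inverse-polynomial accuracy. Fix such a list, with $M$ a power of two.

For a stored trajectory, whether a time is $i$-firing or $i$-far depends on $O(1)$ nodes of $c$, so it is a table lookup. The same holds for membership in $A_j$. Hence a small circuit tests whether the trajectory *matches* $c$, meaning that it visits $a$ and $b$ with its segment in $\Omega(c)$, and computes its outcome.

To *draw* from the library, take $MD^2$ uniform entries and select the first that matches $c$. This fails with negligible probability and otherwise returns a uniform matching entry. Since $m(c)\ge N^{-C}$, the outcome of a draw is within $\delta$ of $\Pi(c,\cdot)$, where $\delta\le1/(2N)$ is any inverse polynomial that we choose.

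*Label* each outcome by its pivot, or by $\mathrm{snk}$ if it is a pass. Let $\tilde p$ be the law of the label of a draw. For every possible pivot $y$ we have $\tilde p(y)\le p_c(y)+\mu(y)$.

**Testing a proposal.** Put $r=D^2$. For each $k$, make fresh draws, and let $T_k$ be the position of the $r$-th draw with label $Y_k$. Set $\hat p_k=(r-1)/(T_k-1)$, with value 0 if there is no such draw. Given $Y_k=y$ with $q=\tilde p(y)>0$,
$$\mathbb E\,\hat p_k=\sum_{t\ge r}\frac{r-1}{t-1}\binom{t-1}{r-1}q^r(1-q)^{t-r}=q\sum_{t\ge r}\binom{t-2}{r-2}q^{r-1}(1-q)^{t-r}=q.$$
If $\hat p_k>8q$, then the first $\lfloor r/(8q)\rfloor$ draws contain $r$ with label $y$. This has probability at most $2^{-r}$.

The circuit makes only $M'=\mathrm{poly}(N)$ draws for each $k$, all in parallel. This can only decrease $\hat p_k$, and by at most $r/M'$. It finds $T_k$ by Proposition A.2.

**Choosing the outcome.** Accept proposal $k$ if $2N\mu(Y_k)U_k\le\hat p_k$. Since $\hat p_k\le1\le2N\mu(Y_k)$, a proposal is accepted with value $y$ with probability between $(\tilde p(y)-r/M')/(2N)$ and $\tilde p(y)/(2N)$. So some proposal is accepted except with negligible probability, and the value $y$ of the first accepted proposal has law within $O(Nr/M')$ of $\tilde p$.

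Make a final draw among the matching entries with label $y$, and output its outcome. Taking $\delta$ small and $M'$ large gives the first property. Inequality (4) follows from the acceptance test and $\hat p_k\le8\tilde p(y)$. ∎

### B.4 Short descriptions of records

Apply the step circuits recursively from the root record, and call the result the *simulated tree*. There are polynomially many admissible addresses. By Lemmas B.4–B.6 with $C'$ large, we can therefore couple the simulated tree with the true one so that, with probability $1-O(N^{-2})$,

> **(G1)** the two trees are equal, they satisfy Lemma B.5, and every pivot satisfies (4).

Let $\mathcal F$ be the family of the sets $V$, $B_i(a)$, $B_i^{-1}(y)$ and $A(a,i',b,i)$. We give $V$ *scale* 0 and the others scale $i$. A set of scale $i$ has measure at most $4D\rho_i$.

Fix an admissible address, a nonempty $F\in\mathcal F$, and $\theta\in\{1,2^{-1},\dots,2^{-D}\}$. Say that a proposal *qualifies* if $Y_k\in F$ and $U_k\le\theta$. Cut $[I]$ into consecutive *windows* of length $\lceil1/(\theta\mu(F))\rceil$, the last possibly shorter. Each window has at most two qualifying proposals in expectation. By the Chernoff bound and a union bound, except with negligible probability,

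> **(G2)** for every address, $F$ and $\theta$, every window has at most $D^2$ qualifying proposals.

**Lemma B.7 (List of candidates).** *There is a list of $\mathrm{poly}(N)$ small circuits with input $(R_\alpha)_\alpha$, each of which outputs $L+1$ records with fixed admissible addresses. Under (G1) and (G2), every sequence of $L+1$ records from one branch of the tree, with repetitions allowed, is output by some circuit in the list.*

*Proof.* We describe the sequence by $O(\log N)$ advice bits, and include one circuit for each advice string. The advice begins with the shape of the branch and the positions of the $L+1$ records on it. It remains to recover all $a_j$ and $b_j$, and the left endpoints of the chosen records.

**Naming a pivot.** Suppose that a pivot $y$ of level $j$ lies in a set $F\in\mathcal F$ of scale $i$ whose defining nodes have already been recovered. Call $(j-i)^+$ the *gap*. Let $\theta$ be the least allowed threshold that is at least the bound in (4), or 1 if there is none. Then $y$ is the value of a qualifying proposal. The number of windows is at most
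$$1+I\theta\mu(F)\le1+16D^2\cdot4D\rho_i\Big(\frac{e(y)}{\rho_j}+1\Big)\le1+128D^{3+j-i}e(y).$$

The *name* of $y$ lists the step that created it, the threshold $\theta$, the window, and the rank of its proposal among the qualifying ones in that window. It specifies $F$ by its kind, its level indices, and pointers to recovered nodes. By (G2), the name has length
$$O\big((1+\text{gap})\log D\big)+\log e(y).\tag{5}$$
Given the nodes that define $F$, a small circuit recovers $y$ from its name by Proposition A.2.

We recover the nodes in five parallel rounds. A pivot is named only once, and later uses refer to it by a pointer of $O(\log D)$ bits. The nodes $\mathrm{src}$ and $\mathrm{snk}$ need no name. The advice states in full the left endpoint $z$ of the leaf of the branch.

**Round 1.** Let $i$ be a left level. Either $z=a_i$, or $z$ is interior to $(a_i,b_i)$ and so $a_i\in B_i^{-1}(z)$. If $a_i$ is a pivot, its level is at most $i$. We name these nodes with gap 0.

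**Round 2.** Let $i_1<i_2<\cdots$ be the left levels, and put $i_0=0$. The pivot $b_{i_r}$ has level $i_r$ and lies in $B_{i_{r-1}}(a_{i_{r-1}})$. We name these nodes with total gap at most $L$. Now all nodes $b_j$ and all sets $A_j$ are known.

**Round 3.** Put $F_0=V$. Put $F_i=B_i(a_i)$ for a left level and $F_i=A_i$ for a pass level. Each $F_i$ is known and has scale $i$.

For $1\le i\le j\le L$, say that $i$ is *closed at $j$* if $i$ is a left level or $t(a_j)\ge u_i$. Property (2) gives two facts.

- If $i$ is closed at $j$, then all interior nodes of $(a_j,b_j)$ lie in $F_i$.
- If $i$ is not closed at $j$, then $a_i=a_j$ or $a_i\in B_i^{-1}(a_j)$.

Put $j_{-1}=j_0=0$. Given $j_q\le L$, let $j_{q+1}$ be the least $j\in(j_q,L]$ at which some level in $(j_q,j]$ is closed. If there is none, put $j_{q+1}=L+1$ and stop. By the first fact, whenever $j_q\le L$, the interior nodes of $(a_{j_q},b_{j_q})$ lie in some $F_i$ with $i\ge j_{q-1}$.

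For each such $q$, consider $a_{j_{q+1}-1}$ and, if $j_{q+1}\le L$, also $a_{j_{q+1}}$. If one of them equals $a_{j_q}$, then it is $\mathrm{src}$ or is already considered for $q-1$. Otherwise it is a pivot of level at most $j_{q+1}$ that is interior to $(a_{j_q},b_{j_q})$. We then name it from $F_i$, with gap at most $j_{q+1}-j_{q-1}$. These gaps sum to at most $4(L+1)$.

**Round 4.** Let $j_q<i<j_{q+1}$. By the choice of $j_{q+1}$, level $i$ is not closed at $j'=j_{q+1}-1$. By the second fact, $a_i$ equals $a_{j'}$ or can be named from $B_i^{-1}(a_{j'})$ with gap 0. Now all $a_j$ are known.

**Round 5.** The left endpoint of a record at level $j$ is either $a_{j-1}$ or a pivot of level $j$. In the second case, it lies in $B_{j-1}(a_{j-1})$ or in $A_{j-1}^*$ by (2). We name it with gap 1.

At most $3L+1$ pivots have been named, and their gaps sum to $O(L)$. By (5) and Lemma B.5(3), the advice has length $O(\log N)+O(L\log D)+C\log N=O(\log N)$. ∎

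### B.5 Proof of Theorem 3.1

For $k=0,\dots,5$ and each pair of admissible addresses, we define a circuit $G_k(c,c')$ on records with those addresses. It also reads the random inputs $(R_\alpha)_\alpha$.

- $G_0(c,c')$ accepts if $c=c'$, or if $c'$ is a child output by the step circuit on $c$.
- $G_{k+1}(c,c')$ accepts if some circuit of Lemma B.7 outputs $(c_0,\dots,c_L)$ such that $c_0=c$, $c_L=c'$, and $G_k(c_{q-1},c_q)$ accepts for all $q\in[L]$.

Each stage multiplies the size by $\mathrm{poly}(N)$ and adds constant depth. So $G_5$ is small.

Assume (G1) and (G2), and let $c$ be a record in the tree. Induction on $k$ gives two statements. First, if $G_k(c,c')$ accepts, then $c'$ is $c$ or a descendant of $c$ in the tree. Second, $G_k(c,c')$ accepts whenever $c'$ is at most $L^k$ steps below $c$. For the second statement, cut the path from $c$ to $c'$ into $L$ pieces of length at most $L^{k-1}$ and apply Lemma B.7.

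Every branch has length at most $D^4\le L^5$. So $G_5(\text{root},c')$ accepts exactly the records in the tree, and each of these is output by some circuit of the list.

To output the node at time $t\ge1$, select the first listed record $c'$ such that $G_5(\text{root},c')$ accepts and the right endpoint of $c'$ lies in layer $t$. Output that endpoint. Such a record exists because the edge $(X_{t-1},X_t)$ is a leaf, and its right endpoint is necessarily $X_t$.

Under the coupling, the output equals the true trajectory with probability $1-O(N^{-2})\ge1-\varepsilon$. Finally, check by table lookups that the output is a trajectory of positive probability, and replace it by a fixed such trajectory if it is not. This does not increase the error. ∎

### B.6 Proofs of the corollaries

*Proof of Corollary 3.2.* At most $n$ layers of the program have nonempty labels, and each has at most $2w$ edges. The edges taken in these layers form a Markov chain. Adding a source and a sink gives a layered chain with at most $2nw+2$ nodes. Apply Theorem 3.1 and recover the labels by table lookups. ∎

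*Proof of Corollary 3.3.* Prefix sums and random walks are Markov chains with polynomially many states. The other two distributions, written as sequences of edges or of hidden states, have probabilities proportional to $\prod_t\psi_t(x_{t-1},x_t)$ with $\psi_t\ge0$. Such a distribution is the Markov chain with transitions $\psi_t(x,y)Z_t(y)/Z_{t-1}(x)$, where $Z_t(y)$ is the total weight of all continuations from $y$ at time $t$. Nodes of weight zero are discarded. ∎

*Proof of Corollary 3.4.* In this MDP, the control bits visit the $n$ representation bits in a fixed order, and the horizon is $2n+1$. The optimal policy of Zhu et al. flips the current bit if it differs from the reward state, and advances otherwise.

Let $x_k$ indicate that the $k$-th visited bit differs initially, and let $S_k=x_1+\dots+x_k$. The $x_k$ are independent uniform bits. The control reaches its $k$-th position after $k+S_{k-1}$ steps, and a differing $k$-th bit is corrected after $k+S_k$ steps. The return is $n+1-S_n$.

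Thus every state and action of the episode, and the return, are constant-depth combinations of table lookups on the prefix sums. Corollary 3.3 samples these prefix sums. ∎
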